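# Connected Multi-Robot Coverage of Unknown Graphs with a Polylogarithmic Competitive Ratio

Claude

*Autonomous unpublished manuscript*

## Abstract

Robots that cover a site together often have to stay in contact, and often have no map. We study these two requirements jointly. A team of $k$ robots must visit every vertex of an unknown undirected, unweighted graph and return to its start, and the occupied vertices must form a connected subgraph after every step. Visiting a vertex reveals the names of its neighbors to the whole team, and robots may share vertices and edges. The benchmark is the fastest connected traversal by $k$ robots that have a map. We prove three results: (i) a deterministic algorithm is $O(\log^7 k)$-competitive on every connected graph, whatever its size, degree and treewidth; (ii) if robots can communicate over distance $R$, the algorithm is $O(\log^2 k\cdot\log^5(kR))$-competitive against the optimum for that range; (iii) every deterministic algorithm has ratio $\Omega(\log k/\log\log k)$, even on trees. The best deterministic ratio for connected coverage is therefore $(\log k)^{\Theta(1)}$. Its exponent remains open.

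## 1 Introduction

A team of robots that searches a collapsed building, inspects a mine or cleans a new site faces two difficulties. Its radios have a short range, so the robots must stay close enough to relay each other's messages. It also has no reliable map, so it finds out where the work is only by doing it.

Mutzari, Aumann and Kraus (2025) studied the first difficulty under the name *Multi-Robot Connected Graph Coverage* (MRCGC). They gave an exact algorithm that is fixed-parameter tractable in the team size, the maximum degree and the treewidth, and approximation schemes for trees. These algorithms are designed for small teams and need the whole graph in advance. We ask whether a connected team of any size can come close to the optimum on an arbitrary graph that it has never seen. Moving together along a depth-first search gives competitive ratio $O(k)$. We know of no better earlier bound, even on trees.

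Connectivity changes the exploration problem substantially. Without it, the optimum on a graph with $n$ vertices and radius $D$ around the start is $\Theta(n/k+D)$, and good algorithms spread the robots out. A connected team cannot always do that. On a spider with $k$ legs of length $k$ we have $n/k+D=\Theta(k)$, yet a connected team needs $\Omega(k^2)$ steps (Lemma 1). An online algorithm has to discover, at every distance scale, how much parallelism the graph permits. It must also remain connected while it corrects its earlier guesses.

**Our Contributions.** In the model of Section 3, we provide:

- (i) a deterministic $O(\log^7k)$-competitive algorithm for MRCGC on all connected, undirected, unweighted graphs (Theorem 1);
- (ii) ratio $O(\log^2k\cdot\log^5(kR))$ for every integer communication range $R\ge1$, with only $O(k/\log k)$ of the robots needing sensors when $k$ is large (Theorem 1 and Section 9);
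- (iii) a lower bound of $\Omega(\log k/\log\log k)$ for deterministic algorithms on trees, for every range (Theorem 2).

The algorithm has three layers. A *fractional plan* directs mass to the unvisited vertices and changes slowly (Section 5). The plan is rounded into nested *squads*, so that a group operating far from its parent is large enough to justify a relay chain (Section 6). Finally, the robots pursue the positions assigned to them, and a simple property of trees keeps them connected even when they lag far behind (Section 4). The main obstacle is that a constant loss at each scale would compound to a polynomial one. With $h$ scales, our rounding inflates the mass by a factor of only $1+1/h$ per scale. Its remaining error is additive, and is charged to places where the optimal team must also spend time.

## 2 Related Work

Sinay et al. (2017) studied connected coverage of trees and bounded the speedup over a single robot on perfect trees. Mutzari, Aumann and Kraus (2025) compared with the optimal traversal and extended the model to heterogeneous formations. Charrier et al. (2020) analyzed the complexity of planning when agents must stay connected to a base, and Queffelec, Sankur and Schwarzentruber (2023) did so for partially known environments. Amigoni, Banfi and Basilico (2017) survey the robotics literature on exploration under communication restrictions.

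Collective exploration without proximity constraints was introduced by Fraigniaud et al. (2006). On trees, Dynia, Łopuszański and Schindelhauer (2007) proved a lower bound of $\Omega(\log k/\log\log k)$. Cosson and Massoulié (2024, 2026) obtained ratios $O(\sqrt k)$ and then $O(\log^2k)$. Dereniowski et al. (2015) explored general graphs with very large teams, in the sensing model that we use. These algorithms let the robots separate, so they do not apply to MRCGC.

Several of our tools have precedents. Recursion over distance scales was used for tree exploration by Ortolf and Schindelhauer (2014). Our nested soft minimum is a form of multiscale entropic regularization (Bubeck et al. 2018; Coester and Lee 2019; Bai, Coester and Cosson 2025). Deterministic lazy rounding of a fractional allocation of explorers appears in Cosson and Massoulié (2026). That spare capacity yields short augmenting paths is a standard expansion argument; see Gupta, Kumar and Stein (2014). Theorem 2 adapts the jellyfish tree of Dynia et al. so that the offline team can stay connected.

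## 3 Online Multi-Robot Connected Graph Coverage

Let $G=(V,E)$ be a finite, connected, undirected graph with $n\ge2$ vertices and unit-length edges. Write $d$ for its distance and $B(v,r)$ for the closed ball of radius $r$ around $v$. There are $k\ge2$ robots, starting at a vertex $s$. Let $D=\max_v d(s,v)$.

A *configuration* places each robot on a vertex. For an integer *range* $R\ge1$, it is *$R$-connected* if any two robots are joined by a chain of robots with consecutive distances at most $R$. The case $R=1$ is MRCGC. In one *step*, each robot waits or crosses an edge. Vertices and edges have unlimited capacity. A *traversal* is a sequence of $R$-connected configurations, one step apart, that visits all vertices and begins and ends with all robots at $s$. Let $\mathrm{OPT}$ be the least number of steps of a traversal.

An *online* algorithm knows $k$ and $R$, but not $G$. Vertices have distinct names from an ordered set. A visit to a vertex reveals the names of its neighbors to the whole team. As usual, computation is free. The algorithm is *$c$-competitive* if it always performs a traversal with at most $c\cdot\mathrm{OPT}$ steps.

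A set is *$r$-separated* if its pairwise distances are at least $r$. The next lemma is all that we use about the optimum.

**Lemma 1.** *We have $2D\le\mathrm{OPT}$ and $n-1\le k\,\mathrm{OPT}$. If $X$ is $r$-separated for a positive integer $r\le\min(4\,\mathrm{OPT},kR)$, then*
$$|X|\cdot r\cdot\max(1,r/R)\le16k\,\mathrm{OPT}.$$

*Proof.* The first two bounds are immediate. Let $a=\lceil r/4\rceil-1$. The balls $B(x,2a)$, $x\in X$, are disjoint, and $a+1\le\mathrm{OPT}$. Read the times of an optimal traversal cyclically, modulo $\mathrm{OPT}$. For $a+1$ consecutive times, starting with a visit to $x$, some robot is within distance $a$ of $x$.

At each such time, either all $k$ robots are in $B(x,2a)$, or a chain leads from that robot out of the ball. The first $\lfloor a/R\rfloor+1=\lceil(a+1)/R\rceil$ robots of such a chain are inside the ball. In both cases the ball holds at least $\max(1,r/R)/4$ robots. Each $x$ thus accounts for at least $r\max(1,r/R)/16$ of the $k\,\mathrm{OPT}$ robot–time pairs. ∎

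**Parameters.** For $k<648$, a joint depth-first search takes $2(n-1)=O(\mathrm{OPT})$ steps. So assume $k\ge648$. Let $g\ge1$ be the largest integer with $81g8^g\le k$. We designate $p=8^g$ robots as *workers* and the others as *relays*. Let $R_0$ be the largest power of $8$ that is at most $R$, and set
$$h=g+\log_8R_0,\qquad r_j=8^j,\qquad w_j=\max(1,r_j/R_0)\quad(0\le j\le h).$$
At level $j$, squads of $w_j$ workers will operate at distance scale $r_j$. Note that $w_h=p$, $r_h\le kR$ and $w_j/w_{j-1}\in\{1,8\}$. Also set
$$\delta=\frac1h,\qquad K=9hpr_h,\qquad\Lambda=2+\ln K,\qquad\ell=1+\frac{\ln p}{\ln(1+\delta)}.$$
Then
$$k/p=\Theta(\log k),\qquad h=O(\log(kR)),\qquad\Lambda=O(h),\qquad\ell=O(h\log k).\tag{1}$$

## 4 Chasing Lemma: Chains do not Break

A robot in a tree *chases* a target by crossing one edge towards it, or by waiting if it is already there. The following is a discrete form of the convexity of distance in trees.

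**Lemma 2.** *Suppose robots at nodes $a_1,a_2$ of a tree chase targets $\tau_1,\tau_2$ for one step and arrive at $a_1',a_2'$. Then, in the distance of the tree,*
$$d(a_1',a_2')\le\max\{d(a_1,a_2),\,d(\tau_1,\tau_2)\}.$$

*Proof.* Consider the walk that goes from $a_1'$ to $a_1$, along the tree path to $a_2$, and then to $a_2'$. Its length is at most $d(a_1,a_2)+2$. If it backtracks, then $d(a_1',a_2')\le d(a_1,a_2)$. Otherwise, extend it at both ends to the targets. A robot that waited is already at its target, and a robot that moved continues without backtracking. The extended walk is therefore a path, so $d(a_1',a_2')\le d(\tau_1,\tau_2)$. ∎

Hence, if the robots are arranged in a fixed order, start together, and consecutive robots always have targets at distance at most $R$, then the team stays $R$-connected. The targets may jump arbitrarily between steps.

## 5 A Slowly Changing Fractional Plan

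A vertex is *covered* once a worker has visited it. Observations made by relays are ignored. Let $U$ be the set of uncovered vertices, and let $\sigma(v)=d(v,U)$, with $\sigma=\infty$ if $U$ is empty. The function $\sigma$ never decreases over time, and $|\sigma(u)-\sigma(v)|\le d(u,v)$.

The *known graph* consists of the edges with a covered endpoint. Its distance $\tilde d$ is at least $d$ and never increases. If $d(u,v)\le\sigma(u)$, then all vertices of a shortest $u$–$v$ path, except possibly $v$, are covered. Thus, for a known vertex $u$,
$$d(u,v)\le\sigma(u)\quad\Longrightarrow\quad\tilde d(u,v)=d(u,v).\tag{2}$$
So the robots can compute $\sigma(u)$, the ball $B(u,\sigma(u))$, and the distances from $u$ within this ball.

For $U\ne\emptyset$ we define a measure of progress $\varphi_j(u)$ around $u$, and a probability distribution $P_j(u,\cdot)$ that says where to send mass from $u$. It favors the vertices around which progress is smallest.

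**Definition 1.** Let $\varphi_0=0$. For $1\le j\le h$ and $u\in V$, put
$$\theta=r_{j-1},\qquad t=\lfloor\sigma(u)/\theta\rfloor,\qquad A=\{v:\ d(u,v)=t\theta,\ \sigma(v)<\theta\}.$$
The set $A$ is nonempty, since it meets a shortest path from $u$ to $U$.

- If $|A|>K$, we call $u$ *crowded*. Then $\varphi_j(u)=tj\Lambda\theta$, and $P_j(u,\cdot)$ is uniform on the $K$ vertices of $A$ with the smallest names.
- Otherwise, let $Z=\sum_{v\in A}e^{-\varphi_{j-1}(v)/\theta}$ and set
$$\varphi_j(u)=tj\Lambda\theta+\theta\bigl(1+\ln(K/Z)\bigr),\qquad P_j(u,v)=\frac{e^{-\varphi_{j-1}(v)/\theta}}{Z}\quad(v\in A).$$

These quantities are defined for all vertices. By (2), the robots can compute them for every known vertex.

**Lemma 3.** *We have $tj\Lambda\theta\le\varphi_j(u)\le((t+1)j\Lambda-1)\theta$. If $u$ is not crowded, then $\varphi_j(u)\ge tj\Lambda\theta+\theta$. In particular, if $\sigma(u)<cr_j$ for a positive integer $c$, then $0\le\varphi_j(u)\le cj\Lambda r_j$.*

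*Proof.* The crowded case is clear. Otherwise, induction gives $0\le\varphi_{j-1}(v)\le(j-1)\Lambda\theta$ for $v\in A$. Hence $e^{-(j-1)\Lambda}\le Z\le K$, so $1\le1+\ln(K/Z)\le j\Lambda-1$. The last claim follows from $t+1\le8c$. ∎

Now let $U$ shrink to a nonempty set $U'$. Primes denote the new values, and $\Delta f=f'-f$. For vectors indexed by vertices, write
$$\mathrm{dec}(f,f')=\sum_v\max(0,f(v)-f'(v)).$$
For probability vectors this is the total variation distance. Crowded vertices will cause an error, which we measure by
$$\xi_j=\sum_{v:\ \sigma'(v)<r_{j-1}}\Delta\varphi_{j-1}(v)\;+\;r_{j-1}\,\bigl|\{v:\sigma(v)<r_{j-1}\le\sigma'(v)\}\bigr|.$$

The next lemma says that progress at level $j$ pays both for the change of the plan and for progress one level down.

**Lemma 4.** *For all $u$ and $1\le j\le h$, we have $\Delta\varphi_j(u)\ge0$ and*
$$r_{j-1}\cdot\mathrm{dec}\bigl(P_j(u,\cdot),P_j'(u,\cdot)\bigr)\le\Delta\varphi_j(u)+\xi_j/K,\tag{3}$$
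$$\sum_vP_j'(u,v)\,\Delta\varphi_{j-1}(v)\le\Delta\varphi_j(u)+\xi_j/K.\tag{4}$$

*Proof.* By induction, $\Delta\varphi_{j-1}\ge0$. Abbreviate the two distributions to $P$ and $P'$. If $u$ is crowded after the change, then $P'\le1/K$, so the left side of (4) is at most $\xi_j/K$. In that situation (4) follows once $\Delta\varphi_j(u)\ge0$ is shown. If $t'=t$ then $A'\subseteq A$, so the following cases are exhaustive.

*Case 1: $t'>t$, or $t'=t$ and $u$ stops being crowded.* By Lemma 3 and Definition 1, $\varphi_j(u)\le t'j\Lambda\theta$ and $\Delta\varphi_j(u)\ge\theta$. This gives (3). If $u$ is not crowded afterwards, then $P'$ has entropy at most $\ln K$. Therefore
$$\sum_vP'(v)\Delta\varphi_{j-1}(v)\le\sum_vP'(v)\varphi'_{j-1}(v)=\theta\sum_{v\in A'}P'(v)\ln\frac1{Z'P'(v)}\le\theta\ln\frac K{Z'}\le\Delta\varphi_j(u).$$

*Case 2: $t'=t$ and $u$ is crowded at both times.* Here $\Delta\varphi_j(u)=0$. A vertex leaves the support of $P$ only if it leaves $A$, that is, only if $\sigma(v)<\theta\le\sigma'(v)$. This gives (3).

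*Case 3: $t'=t$ and $u$ is crowded at neither time.* Here $Z'\le Z$ and $\Delta\varphi_j(u)=\theta\ln(Z/Z')\ge0$. For $v\in A'$,
$$P(v)=\frac{Z'}Z\,P'(v)\,e^{\Delta\varphi_{j-1}(v)/\theta}.$$
Thus $P\ge(Z'/Z)P'$, and the total variation distance is at most $1-Z'/Z\le\ln(Z/Z')$. This gives (3). Summing the identity over $A'$ and applying Jensen's inequality yields
$$Z/Z'\ge\exp\Bigl(\sum_vP'(v)\Delta\varphi_{j-1}(v)/\theta\Bigr),$$
which gives (4). ∎

## 6 Covering a Ball with Connected Squads

This section describes the subroutine $\textsf{Mission}(b,H)$, where $1\le H\le h$. It begins with all robots at a *base* $b$ that satisfies $r_{H-1}\le\sigma(b)<r_H$. It ends with all robots at $b$ and $\sigma(b)\ge r_H$.

### 6.1 Data Structure

**Hubs.** For each level $j<h$ we keep an $r_j$-separated set $X_j$ of *hubs*, and we assign hubs to vertices as needed. Hubs and assignments are permanent and are shared by all missions.

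At level $0$, let $X_0=V$ and $\mathrm{hub}_0(v)=v$. A level-$0$ hub is *live* if it is uncovered. Only known vertices will ever be used.

For $j\ge1$, the set $X_j$ is initially empty. A *$j$-witness* of $v$ is a vertex $v^-$ with $d(v^-,v)\le r_j\le\sigma(v^-)$. To assign a hub to $v$, take a $j$-witness $v^-$. If some $x\in X_j$ has $d(v^-,x)<r_j$, set $\mathrm{hub}_j(v)=x$. Otherwise, add $v^-$ to $X_j$ and set $\mathrm{hub}_j(v)=v^-$. By (2), the robots can perform this test exactly. Hence $X_j$ is $r_j$-separated in $G$ itself, and
$$\tilde d(v,\mathrm{hub}_j(v))<2r_j.\tag{5}$$
A hub $x\in X_j$ with $j\ge1$ is *live* while $\sigma(x)<3r_j$. At every level, a hub that is not live is *dead*, and it stays dead.

**Squads.** A mission maintains an ordered tree of *squads*. Each squad has a level and a *post*, and neither ever changes.

- The root has level $H$, post $b$, and $p/w_{H-1}$ ordered *places* for children.
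- A squad of level $j<H$ is posted at a hub in $X_j$. If $j\ge1$, it has $w_j/w_{j-1}$ ordered places.

A place in a squad of level $j+1$ is a *level-$j$ place*. It is either vacant or holds a squad of level $j$. The post $x$ of the child must be *linked* to the post $x^+$ of the parent, which means that $\tilde d(x^+,x)\le4r_{j+1}$. Links persist over time.

Initially only the root exists. When no place is vacant, the tree has $p$ leaves, and each non-root squad of level $j$ has $w_j$ of them. The $i$-th leaf will direct the $i$-th worker. Let $\mathrm{load}_j(x)$ be the number of level-$j$ squads posted at $x$.

**Masses.** The loads are controlled by nonnegative vectors on $V$, defined from the top down. Write $\mathbf 1_x$ for the unit vector at $x$, and $|z|$ for the total mass of $z$. Let $z_H=p\mathbf 1_b$. For $j<H$, let
$$y_j(v)=\sum_uz_{j+1}(u)P_{j+1}(u,v),\qquad\mathrm{cap}_j(x)=\frac{1+\delta}{w_j}\sum_{v:\ \mathrm{hub}_j(v)=x}y_j(v),\tag{6}$$
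$$z_j=(1+\delta)\,y_j+2w_j\sum_{x:\ \mathrm{load}_j(x)>0}\mathbf 1_x.\tag{7}$$
The last term of (7) returns the rounding error to the plan as new mass. At most $p/w_j$ hubs have positive load, so $|z_j|\le(1+\delta)|z_{j+1}|+2p$. Hence
$$|z_j|\le e(2h+1)p\le9hp=K/r_h.\tag{8}$$
A hub is *full* if $\mathrm{load}_j(x)\ge\mathrm{cap}_j(x)$.

### 6.2 The Process

To *evict* a squad is to delete it and its descendants, leaving its place vacant. The following procedure is called only while $\sigma(b)<r_H$.

> **Algorithm 1: Rebalance**
>
> For $j=H-1$ down to $0$:
> 1. Compute $y_j$. Assign a level-$j$ hub to each vertex of its support that has none. Compute $\mathrm{cap}_j$.
> 2. While some hub $x$ has $\mathrm{load}_j(x)>\mathrm{cap}_j(x)+2$, evict a level-$j$ squad posted at $x$.
> 3. Evict all level-$j$ squads posted at dead hubs.
> 4. While some level-$j$ place is vacant, apply Lemma 5(b).
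> 5. Compute $z_j$.

**Lemma 5.** *The following hold at each level $j$ of Rebalance.*

*(a) Every $v$ with $y_j(v)>0$ is known, satisfies $\sigma(v)<r_j$, and has a $j$-witness. Dead hubs have capacity zero.*

*(b) If a level-$j$ place is vacant, the number of such vacancies can be reduced by one as follows, with all links respected. At most $\ell-1$ squads of level $j$ move to other places, keeping their posts and descendants. One new squad, with no children, is created at a hub that is not full.*

*(c) After line 4, all level-$j$ posts are live and $\mathrm{load}_j\le\mathrm{cap}_j+2$.*

*Proof.* We use downward induction on $j$. Witnesses are defined for $j=0$ by the same formula.

(a) Choose $u$ with $z_{j+1}(u)P_{j+1}(u,v)>0$, and let $t=\lfloor\sigma(u)/r_j\rfloor$. By Definition 1 and (2), $v$ is known and $\sigma(v)<r_j$.

If $t\ge1$, take the vertex at distance $r_j$ from $v$ on a shortest $u$–$v$ path. Its value of $\sigma$ is at least $\sigma(u)-(t-1)r_j\ge r_j$, so it is a witness.

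If $t=0$, then $v=u$. Moreover $j+1<H$, because $\sigma(b)\ge r_{H-1}$. Now $u$ has a $(j+1)$-witness $u^-$: either $y_{j+1}(u)>0$, or $u$ is a hub and is its own witness. On a shortest $u$–$u^-$ path, the vertex at distance $\min(r_j,d(u,u^-))$ from $u$ is a $j$-witness.

Finally, $\sigma(v)<r_j$ implies that $\mathrm{hub}_j(v)$ is live, by (5) if $j\ge1$ and directly if $j=0$.

(b) For a set $Q$ of posts of level-$(j+1)$ squads, let $\mathrm{pl}(Q)$ be the number of places in the level-$(j+1)$ squads posted in $Q$. Let $N(Q)$ be the set of level-$j$ hubs linked to a member of $Q$. We claim that
$$\sum_{x\in N(Q)}\mathrm{cap}_j(x)\ge(1+\delta)\,\mathrm{pl}(Q).\tag{9}$$

Divide $z_{j+1}$ into disjoint shares. If $j+1=H$, the base gets all of it. Otherwise, a post $x^+$ gets its own term $2w_{j+1}\mathbf 1_{x^+}$ in (7), together with the part of $(1+\delta)y_{j+1}$ on the vertices assigned to it. By (c) at level $j+1$, this share has mass at least $w_{j+1}\mathrm{load}_{j+1}(x^+)$. In both cases, the share of $x^+$ has mass at least $w_j\,\mathrm{pl}(\{x^+\})$.

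A vertex $u$ carrying this share either equals $x^+$ and has $\sigma(u)<3r_{j+1}$, or has $\tilde d(x^+,u)<2r_{j+1}$ and $\sigma(u)<r_{j+1}$. The distribution $P_{j+1}(u,\cdot)$ is supported within known distance $\sigma(u)$ of $u$. So the share is sent to vertices whose hubs are within known distance $3r_{j+1}+2r_j\le4r_{j+1}$ of $x^+$. Summing over $Q$ and using (6) proves (9).

Let $Q_0=\{x_0\}$, where $x_0$ is the post of a squad with a vacant level-$j$ place. Obtain $Q_{i+1}$ from $Q_i$ by adding the posts of the parents of all level-$j$ squads posted in $N(Q_i)$. If every hub in $N(Q_i)$ is full, then
$$\mathrm{pl}(Q_{i+1})\ge\sum_{x\in N(Q_i)}\mathrm{load}_j(x)\ge(1+\delta)\,\mathrm{pl}(Q_i).$$
Since $1\le\mathrm{pl}(Q_i)\le p$, there is a first index $i\le\ell-1$ for which $N(Q_i)$ contains a hub $x$ that is not full.

Tracing back gives distinct posts $x_0,\dots,x_i$ and squads $q_1,\dots,q_i$. The parent of $q_a$ is posted at $x_a$, the post of $q_a$ is linked to $x_{a-1}$, and $x$ is linked to $x_i$. Move $q_1$ into the vacancy, move $q_2$ into the place left by $q_1$, and so on. Fill the last place with a new squad posted at $x$.

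(c) Both properties hold after line 3. Moving a squad changes no load. A new squad is created only where $\mathrm{cap}_j(x)>\mathrm{load}_j(x)\ge0$. Such a hub is live, and its load stays below $\mathrm{cap}_j(x)+1$. ∎

**Moving the robots.** To apply Lemma 2 in a graph with cycles, we let the robots move in an auxiliary tree $\mathcal T$ that is mapped into $G$.

The root of $\mathcal T$ is the sequence $(b)$, and it is mapped to $b$. Whenever a new sequence of posts $(b,x_{H-1},\dots,x_j)$ appears on a path from the root of the squad tree, we add it to $\mathcal T$. It is joined to the sequence without its last entry by a new path of $4r_{j+1}$ edges. This path is mapped onto a walk in the known graph between the last two posts, padded with waiting. Such a walk exists because the posts are linked.

Each robot holds a position in $\mathcal T$, and its real position is the image in $G$. The map does not increase distances. The depth of $\mathcal T$ is less than $5r_H$. Two complete sequences that agree down to level $j$ are at distance at most $8(r_1+\dots+r_j)<10r_j$.

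The target of worker $i$ is the sequence of posts leading to the $i$-th leaf of the squad tree. If leaves $i$ and $i+1$ have their lowest common ancestor at level $j$, we put $10w_j$ relays between workers $i$ and $i+1$ in the order of the robots. This level depends only on $i$ and $H$, so the order is fixed during the mission. Since $10w_jR\ge10r_j$, we can place the targets of these relays along the path between the two workers' targets, with gaps of at most $R$.

Level $j$ requires at most $(p/w_{j-1})\cdot10w_j\le80p$ relays, and the squad tree branches on at most $g$ levels. We therefore use at most $p+80gp\le k$ robots. Any remaining robots accompany worker 1.

> **Algorithm 2: Mission$(b,H)$**
> 1. Put all positions and targets at the root of $\mathcal T$.
> 2. While $\sigma(b)<r_H$: call Rebalance, reset the targets, and let all robots chase them for one step.
> 3. Put all targets at the root, and chase until all robots have arrived.

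### 6.3 The Duration of a Mission

For $j<H$, let $m_j$ be $w_j$ times the number of level-$j$ squads created during the mission. Let $M=\sum_{j<H}r_jm_j$.

**Lemma 6.** *Throughout a mission, the team is $R$-connected and stays at distance less than $5r_H$ from $b$. The mission takes at most $80\ell M/p+5r_H$ steps.*

*Proof.* Connectivity follows from Lemma 2. The depth of $\mathcal T$ bounds both the distance from $b$ and the duration of line 3.

Consider a call of Rebalance that changes the target of a worker. Follow the worker's places from the root, and stop at the first place whose occupant has changed. This place, say of level $j$, was filled during the call. The old and new sequences agree down to level $j+1$, so the target moves by at most $10r_{j+1}=80r_j$. This also holds in the first call, where $j=H-1$. Only $w_j$ workers lie below the place. By Lemma 5(b), at most $\ell$ level-$j$ places are filled for each level-$j$ squad created. So the workers' targets move a total distance of at most $80\ell M$ during line 2.

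Before each step of line 2, every worker stands on a covered vertex. Its target maps to a live hub of level $0$, which is uncovered. Hence the step decreases the sum of the workers' distances to their targets by exactly $p$. This sum starts at zero and is never negative, so there are at most $80\ell M/p$ such steps. ∎

It remains to bound $M$. An *update* is a pair of consecutive calls of Rebalance in the same mission. Unprimed and primed values refer to the ends of the two calls. Let $F_j$ be the number of level-$j$ hubs that die during the updates of the mission. With $\sum^*$ denoting a sum over these updates, define
$$\Gamma_j=\sum\nolimits^*\sum_{\substack{x\in X_j'\\ \text{live after the update}}}\Delta\varphi_j(x),\qquad\Xi_j=\sum\nolimits^*\frac{\xi_j}{r_h},$$
$$S=e\Bigl(ph\Lambda r_H+\sum_{j=1}^H\Xi_j+2\sum_{j=1}^{H-1}w_j\Gamma_j\Bigr).$$

**Lemma 7.** $\displaystyle M\le7pr_H+24hS+16\sum_{j<H}r_jw_jF_j.$

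*Proof.* We bound in turn the progress of the mass, the change of the plan, and the number of evictions.

*Progress.* For $1\le j\le H$, let $S_j=\sum^*\sum_uz_j'(u)\Delta\varphi_j(u)$. Since $\sigma(b)<r_H$ at every call, Lemma 3 gives $S_H\le ph\Lambda r_H$. For $1\le j<H$, multiply (4) at level $j+1$ by $z'_{j+1}(u)$ and sum. Using (6), (7) and (8), we obtain
$$S_j\le(1+\delta)(S_{j+1}+\Xi_{j+1})+2w_j\Gamma_j.$$
As $(1+\delta)^h\le e$, it follows that
$$S_j+\Xi_j\le S\qquad(1\le j\le H).\tag{10}$$

*Change of the plan.* For $j<H$, let $Y_j=\sum^*\mathrm{dec}(y_j,y_j')$. Put $Y_H=0$ and $m_H=p$. Each time the load of a hub drops to zero, we can charge the earlier creation of a squad that made it positive. So (7) gives
$$\sum\nolimits^*\mathrm{dec}(z_j,z_j')\le2Y_j+2m_j.$$
This also holds for $j=H$, where the left side is zero. In matrix notation,
$$y_j-y_j'=(z_{j+1}-z'_{j+1})P_{j+1}+z'_{j+1}(P_{j+1}-P'_{j+1}).$$
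The positive part of the first term has mass at most $\mathrm{dec}(z_{j+1},z'_{j+1})$. For the second term we use (3), (8) and (10). This yields
$$Y_j\le2(Y_{j+1}+m_{j+1})+S/r_j.\tag{11}$$

*Evictions.* Consider the potential $\sum_x\max(0,\mathrm{load}_j(x)-\mathrm{cap}_j(x)-1)$, which starts at zero. Deleting or moving squads does not increase it. Neither does creating a squad at a hub that is not full. Changes of capacity increase it by at most $(1+\delta)Y_j/w_j$ in total, because hub assignments are permanent. Each level-$j$ eviction in line 2 of Rebalance decreases it by one. There are thus at most $2Y_j/w_j$ such evictions.

A dead hub has capacity zero. It therefore has at most two squads left in line 3, and it never receives another. This accounts for at most $2F_j$ further evictions.

Each squad created at level $j$ removes one vacancy. Vacancies arise only from level-$j$ evictions, from new squads of level $j+1$, and from the initial places of the root. Therefore
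$$m_j\le m_{j+1}+2Y_j+2w_jF_j.\tag{12}$$

*Combining the bounds.* Let $\mu_j=m_j+Y_j$, so that $\mu_H=p$. By (11) and (12), $\mu_j\le7\mu_{j+1}+3S/r_j+2w_jF_j$. Multiplying by $r_j$ gives
$$r_j\mu_j\le\tfrac78\,r_{j+1}\mu_{j+1}+3S+2r_jw_jF_j.$$
Sum over $j<H$, rearrange, and use $M\le\sum_{j<H}r_j\mu_j$. ∎

## 7 Covering the Whole Graph

The team first covers growing balls around $s$. It then extends the covered region in depth-first order, one ball of the largest scale at a time.

> **Algorithm 3: ConnectedCover**
> 1. For $H=1,\dots,h$: if $\sigma(s)<r_H$, run $\textsf{Mission}(s,H)$.
> 2. Run $\textsf{Extend}(s)$.
>
> **Extend$(u)$.** While $\sigma(u)\le5r_h$:
> 1. On a shortest path from $u$ to $U$, choose the vertex $b$ with $\sigma(b)=r_h/2$.
> 2. Walk together to $b$ along this path.
> 3. Run $\textsf{Mission}(b,h)$ and then $\textsf{Extend}(b)$.
> 4. Walk together back to $u$.

**Theorem 1.** *In the model of Section 3, for all $k\ge2$ and $R\ge1$, a deterministic online algorithm performs an $R$-connected traversal of every connected graph in*
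$$O\bigl(\log^2k\cdot\log^5(kR)\bigr)\cdot\mathrm{OPT}$$
*steps, with an absolute implied constant. In particular, MRCGC has an $O(\log^7k)$-competitive algorithm.*

*Proof.* The case $k<648$ was handled in Section 3. Otherwise, run ConnectedCover. Initially $\sigma(s)=1=r_0$, and iteration $H$ ends with $\sigma(s)\ge r_H$. Also, $\textsf{Extend}(u)$ is called only when $\sigma(u)\ge r_h$. So the vertex $b$ exists and every mission meets its precondition. The team is $R$-connected during missions by Lemma 6, and it occupies a single vertex between them.

We next bound the time. All estimates, including those of Lemmas 6 and 7, hold for every finite prefix of the run. They therefore also prove termination.

*Hubs.* When a mission of level $H$ starts, $U$ is nonempty and $r_{H-1}\le\sigma(s)\le D$. Thus $r_H\le8D\le4\,\mathrm{OPT}$, and Lemma 1 applies at every scale that is used. Since $w_j\le8\max(1,r_j/R)$, it gives
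$$r_jw_j|X_j|\le128k\,\mathrm{OPT}\qquad(0\le j<h).\tag{13}$$

*Bases.* When Extend chooses a base $b$, we have $\sigma(b)=r_h/2$, while every earlier base has $\sigma\ge r_h$. So the bases are $(r_h/2)$-separated. Since $r_h/(2R)\ge p/16$, Lemma 1 shows that Extend chooses $O(k\,\mathrm{OPT}/(pr_h))$ bases. The radii of the missions at $s$ are distinct powers of $8$ and sum to $O(D)$. Hence
$$\sum_{\text{missions}}p\,r_H=O(k\,\mathrm{OPT}).\tag{14}$$
The walks in Extend take at most $10r_h$ steps per base, and so $O((k/p)\,\mathrm{OPT})$ steps in total.

*Summing over missions.* Each hub dies at most once, so the values $F_j$ sum to at most $|X_j|$. The function $\varphi_j$ never decreases, and by Lemma 3 it is at most $3h\Lambda r_j$ at a live hub. So the values $\Gamma_j$ sum to at most $3h\Lambda r_j|X_j|$.

Similarly, over the whole run, each vertex contributes at most $(j-1)\Lambda r_{j-1}$ to the first term of $\xi_j$ and at most $r_{j-1}$ to the second. Since $r_0+\dots+r_{h-1}\le r_h$, the values $\Xi_j$ sum to at most $nh\Lambda$ over all levels and missions.

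Together with (13), (14) and $n\le2k\,\mathrm{OPT}$, these bounds give
$$\sum_{\text{missions}}S=O(h^2\Lambda k\,\mathrm{OPT}),\qquad\sum_{\text{missions}}\ \sum_{j<H}r_jw_jF_j=O(hk\,\mathrm{OPT}).$$
By Lemmas 6 and 7, the total time is
$$O\Bigl(\ell\cdot\frac kp\cdot h^3\Lambda\Bigr)\cdot\mathrm{OPT}.$$
By (1), this is $O(\log^2k\cdot\log^5(kR))\cdot\mathrm{OPT}$.

*Coverage.* At termination all robots are at $s$, and every base has $\sigma>5r_h$. The walks in Extend use only vertices that are already covered. So by Lemma 6, every covered vertex is at distance less than $5r_h$ from some base. If $U$ were nonempty, one of its vertices would have a covered neighbor, and would be within distance $5r_h$ of a base. This is a contradiction. ∎

## 8 A Lower Bound on Trees

A lower bound for unconstrained exploration does not transfer automatically, because connectivity also slows down the offline team. In the following version of the jellyfish tree, the offline team can occupy all internal vertices at once.

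**Theorem 2.** *For every range $R\ge1$, every deterministic online algorithm has competitive ratio $\Omega(\log k/\log\log k)$ on trees.*

*Proof.* Let $k$ be large, and let $L$ be the largest integer for which $N=L^L$ satisfies $9N^2\le k$. Then $L=\Omega(\log k/\log\log k)$.

Attach $N$ paths of length $N$ to $s$. The far end of each path is a *head* with $k$ children. A *leg* is a component of the tree without $s$. Initially all legs are *active*. In an active leg, when the last unvisited children of the newest head are visited, the adversary makes one of these a new head with $k$ children. All other children of heads are leaves. An active leg therefore always has an unvisited vertex.

Divide the first $LN$ steps into $L$ phases of $N$ steps. At the start of phase $i=1,\dots,L$, there are $N/L^{i-1}$ active legs. The adversary keeps active the $N/L^i$ of them that contain the fewest robots. These legs contain at most $k/L$ robots in total. After phase $L$, it deactivates the last leg. This defines a finite tree on which the algorithm takes more than $LN$ steps.

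Children of heads have depth greater than $N$. So within a phase, such vertices in active legs can be reached only by the at most $k/L$ robots that began the phase in these legs. Over all phases, at most $kN$ children of heads are visited while their leg is active. Each new head requires $k$ of these visits. Hence there are at most $N$ new heads, and at most $2N$ heads altogether.

The internal vertices thus number at most $1+N^2+N\le k/3$, and have depth at most $2N$. An offline team assigns one robot to each internal vertex, and $\lfloor k/(3N)\rfloor\ge k/(6N)$ more robots to each head. The remaining robots stay at $s$.

All robots walk to their assigned vertices simultaneously. After $t$ steps, they occupy exactly the internal vertices of depth at most $t$, which form a connected set. The extra robots at each head then visit its children in at most $6N$ round trips of two steps each. Finally, the team reverses its deployment. This traversal is $1$-connected and takes at most $16N$ steps. The ratio is therefore at least $L/16$. ∎

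## 9 Applications

Theorem 1 gives online guarantees for versions of two scenarios proposed by Mutzari, Aumann and Kraus (2025).

1. *Local communication.* Suppose that messages can be relayed between robots at distance at most $R$. The algorithm keeps this network connected after every step, so the shared map that it assumes can be maintained over the network. For $R\le k^{O(1)}$, Theorems 1 and 2 show that the best deterministic ratio is $(\log k)^{\Theta(1)}$.

2. *Cleaners and routers.* For $k\ge648$, every vertex is visited by one of the $p=\Theta(k/\log k)$ workers, and only their observations are used. The other robots can be routers with no sensing or cleaning equipment. The guarantee still holds against $k$ fully equipped robots with a map.

The algorithm relies on robots sharing vertices and edges, so it does not handle collision avoidance or passage capacities. We also leave open the exact exponent of $\log k$, and whether the dependence on $R$ can be removed.
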